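# One Identity for the Three Convergence Properties of the Hopfield Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the three classical convergence properties of the Hopfield model from a single identity. The properties are: (1) in a serial mode, with $W$ symmetric with nonnegative diagonal and every node evaluated infinitely often, the network reaches a stable state; (2) in a fully parallel mode, with $W$ symmetric, it reaches a cycle of length at most 2; and (3) in a fully parallel mode, with $W$ antisymmetric, zero thresholds and no ties, it reaches a cycle of length 4. Bruck unified these results by simulating each case on a larger serial network and then arguing about cuts. We go in the opposite direction. A serial run, read two changes at a time, already satisfies the only condition that the classical argument for the parallel mode needs. One sum around a cycle therefore settles all three cases, without an energy function, a cut or an auxiliary network. We also replace Bruck's three simulations by one, and show that ties must be excluded in (3).

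## I. INTRODUCTION

### A. The Network

A network $N=(W,T)$ of order $n$ consists of a real $n\times n$ weight matrix $W$ and a real threshold vector $T$. A *state* is a vector $V\in\{-1,1\}^n$, and its *field* is $WV-T$. We write $V(t)=(v_1(t),\dots,v_n(t))$ for the state at time $t$, and $H(t)=WV(t)-T$ for its field. *Evaluating* node $i$ at time $t$ means setting

$$v_i(t+1)=\operatorname{sgn}H_i(t),\qquad\text{where }\operatorname{sgn}0=1. \tag{1}$$

Nodes that are not evaluated keep their values. (Defining the field with the transpose $W^\top$ gives the same theorem, since transposition preserves all of its hypotheses.)

In a *serial* mode each step evaluates one node, in an arbitrary order. In a *fully parallel* mode each step evaluates all nodes. The resulting sequence of states is a *run*, and a step that changes nothing is *idle*. A state is *stable* if no evaluation changes it. A *tie* is a zero entry of a field, and $N$ is *tie-free* if no state has a tie.

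### B. Two Simple Examples

Our proof compares $V(t+1)$ with $V(t-1)$. This is the usual comparison for the parallel mode, and the second example suggests why it also suits the serial mode.

*Example 1: fully parallel operation.* Let $\varepsilon=\pm1$, $T=0$ and

$$W=\begin{pmatrix}0&1\\ \varepsilon&0\end{pmatrix}.$$

One step sends $(v_1,v_2)$ to $(v_2,\varepsilon v_1)$, so $V(t+1)=\varepsilon V(t-1)$.

*Example 2: serial operation.* Take the same $W$ with $\varepsilon=1$, and let $T=(-2,0)$. Evaluating node 1 and then node 2 gives

$$V(0)=(-1,-1),\qquad V(1)=(1,-1),\qquad V(2)=(1,1).$$

The two nodes change at different times, yet both new values agree with the one intermediate field $H(1)=(1,1)$.

### C. Convergence Properties

The following results are known. Theorem 1 states them precisely.

1. A serial run with symmetric $W$ and nonnegative diagonal reaches a stable state, if every node keeps being evaluated [1], [2].
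2. A fully parallel run with symmetric $W$ reaches a cycle of length at most 2 [3]–[5].
3. A fully parallel run with antisymmetric $W$, $T=0$ and no ties reaches a cycle of length 4 [6].

The standard proofs use two energy functions: a quadratic function of one state for the serial mode, and a bilinear function of two consecutive states for the parallel mode [5], [6]. Later accounts of these two arguments are [7] and [8], respectively. Bruck [9], extending work with Goodman [10], reduced all three results to local search for a minimum cut, using three simulations on networks of orders $2n$, $2n$ and $4n$. Serial simulation of parallel iterations was also studied by Tchuente [11].

*Does the serial mode need an argument of its own?* We show that it needs only one extra inequality. Section II gives the identity, and Section III-A deduces the three results. Those two parts contain the entire proof. Section III-B recovers Bruck's reduction from a single simulation, and Section III-C deals with ties.

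The identity itself is classical. Summing around a cycle goes back to Goles and Olivos [3] (see the appendix of [12] for an English account), and the sign comparison that we use is in the spirit of Poljak and Sůra [4] and Poljak and Turzík [13]. Our contribution is condition (2) below, together with the observation that serial runs satisfy it once idle steps are removed. We are not aware of an earlier proof that treats the serial mode in this way.

## II. THE MODEL AND SUMS AROUND A CYCLE

The following lemma concerns sequences of states and mentions no mode of operation.

**Lemma 1:** Let $\varepsilon\in\{1,-1\}$, $W^\top=\varepsilon W$ and $T=\varepsilon T$. Let $V(t)$, $t\in\mathbb Z$, be a periodic sequence of states such that, for all $i$ and $t$,

$$v_i(t+1)\ne\varepsilon v_i(t-1)\quad\Longrightarrow\quad v_i(t+1)H_i(t)>0. \tag{2}$$

Then $V(t+1)=\varepsilon V(t-1)$ for all $t$.

*Proof:* Summing over one period and shifting the index, we get

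$$\sum_t V(t+1)^\top WV(t)=\sum_t V(t)^\top WV(t-1)=\varepsilon\sum_t V(t-1)^\top WV(t),$$

and likewise $\sum_t V(t+1)^\top T=\varepsilon\sum_t V(t-1)^\top T$. Subtracting gives

$$\sum_t\sum_i\bigl(v_i(t+1)-\varepsilon v_i(t-1)\bigr)H_i(t)=0. \tag{3}$$

If the first factor of a term is nonzero, it equals $2v_i(t+1)$, and the term is positive by (2). Hence every first factor is zero. $\square$

## III. A UNIFIED PROOF OF CONVERGENCE

### A. The Convergence Theorem

**Theorem 1:** Let $N=(W,T)$ be a network, started in any state.

1. If $W$ is symmetric with nonnegative diagonal, then every serial run changes state only finitely often. If every node is evaluated infinitely often, the final state is stable.
2. If $W$ is symmetric, then the fully parallel run reaches a stable state or a cycle of length 2.
3. If $W$ is antisymmetric, $T=0$ and $N$ is tie-free, then the fully parallel run reaches a cycle of length exactly 4.

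This is Theorem 4 of [9], and it gives all four assertions of Theorem 5 there unconditionally. We have made two hypotheses explicit. In part 1, some condition on the order is plainly needed for stability, and ours holds with probability 1 when nodes are chosen independently and uniformly. In part 3, ties are excluded in Lemma 2 of [9], on which Bruck's proof rests, although his theorem statements do not repeat the assumption. Without it the assertion is false (Section III-C).

*Proof:* In parts 1 and 2 we remove ties in the standard way, by lowering all thresholds by a $\delta>0$ so small that every negative entry of the finitely many fields stays negative. This alters no evaluation. Thus, in all three parts,

$$v_i(t+1)H_i(t)>0\quad\text{whenever node $i$ is evaluated at time $t$.} \tag{4}$$

*Parts 2 and 3.* The run is deterministic on a finite set, so it enters a cycle. Every node is evaluated at every step, so (4) gives (2). In part 2, Lemma 1 with $\varepsilon=1$ gives $V(t+2)=V(t)$ on the cycle. In part 3, Lemma 1 with $\varepsilon=-1$ gives $V(t+2)=-V(t)$, so the length divides 4 and does not divide 2.

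*Part 1.* Delete the idle steps. If node $i$ changes in the step from $t-1$ to $t$, then $H_i(t)=H_i(t-1)+2w_{ii}v_i(t)$, and (4) gives

$$v_i(t)H_i(t)=v_i(t)H_i(t-1)+2w_{ii}>0. \tag{5}$$

So node $i$ does not change back in the next step. Consequently $V(t+1)$ and $V(t-1)$ differ at exactly two nodes. Condition (2), with $\varepsilon=1$, holds by (5) at the node that changed first, and by (4) at the node that changed second.

If there were infinitely many changes, some state would recur. Repeating the stretch between two of its occurrences would give a periodic serial run without idle steps. Lemma 1 would force $V(t+1)=V(t-1)$ in that run, although these states differ at two nodes.

Hence the state is eventually constant. If every node is evaluated after that time, this state is stable. $\square$

### B. A Single Reduction

Bruck's Theorem 5 also has a structural meaning: each of the three cases can be simulated serially on a symmetric network with zero diagonal. Our proof did not need this fact, but condition (2) yields it for all three cases at once.

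We use the network $\hat N$ of order $2n$ given by

$$\hat W=\begin{pmatrix}0&W\\ W^\top&0\end{pmatrix},\qquad \hat T=\begin{pmatrix}T\\ T\end{pmatrix}.$$

The matrix $\hat W$ is symmetric with zero diagonal. For symmetric $W$ this is the network of [10], and for general $W$ it is Kosko's bidirectional network [14].

**Theorem 2:** Let $V(0),V(1),\dots$ be a run as in any part of Theorem 1. In parts 1 and 2, remove ties as above and put $\varepsilon=1$. In part 1, also delete the idle steps. In part 3, put $\varepsilon=-1$. Let $U(t)=s_tV(t)$, where $s_t=\varepsilon^{\lfloor t/2\rfloor}$. Then some serial run of $\hat N$ passes in order through

$$(U(1),U(0)),\quad (U(1),U(2)),\quad (U(3),U(2)),\quad (U(3),U(4)),\ \dots$$

for as long as these states are defined.

*Proof:* The run satisfies (2), since our verification of that condition used neither periodicity nor Lemma 1.

We must turn $U(t-1)$ into $U(t+1)$ in one half of $\hat N$, while the other half holds $U(t)$. The field on the half to be changed is $WU(t)-T$ for even $t$ and $W^\top U(t)-T$ for odd $t$. In both cases it equals $s_{t+1}H(t)$, whatever the state of that half.

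Since $s_{t+1}=\varepsilon s_{t-1}$, the nodes that must change are those with $v_i(t+1)\ne\varepsilon v_i(t-1)$. Evaluate them one at a time. By (2), each takes the value $s_{t+1}v_i(t+1)$, as required. $\square$

If every serial run of $\hat N$ changes state only finitely often, then any infinite run in Theorem 2 eventually satisfies $V(t+1)=\varepsilon V(t-1)$. This gives parts 2 and 3, and in part 1 it contradicts (5). We thus recover Bruck's reduction, with $2n$ nodes in place of $4n$ in the antisymmetric case.

### C. Cycles Caused by Ties

In part 3 we cannot remove ties by moving the thresholds, because Lemma 1 then requires $T=0$. The proof still shows that any cycle on which no tie occurs has length 4. Cycles with ties can be arbitrarily long.

**Theorem 3:** For every $n\ge3$ there is a network of order $n$, with $W$ antisymmetric and $T=0$, that has a cycle of length $n$ in the fully parallel mode.

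*Proof:* Read indices modulo $n$. Put $w_{i,i+1}=1$ and $w_{i+1,i}=-1$, and let all other weights be zero. The field at node $i$ is $v_{i+1}-v_{i-1}$, so node $i$ becomes $-1$ exactly when $v_{i+1}=-1$ and $v_{i-1}=1$. The state whose only $-1$ is at node $k$ is therefore followed by the state whose only $-1$ is at node $k-1$. These $n$ states form a cycle. $\square$

## IV. CONCLUDING REMARKS

The table lists what each proof uses to establish the whole of Theorem 1.

| Proof | Computations involving the whole network | Auxiliary networks |
|---|---|---|
| Energy functions [1], [5], [6] | The increment of a quadratic energy and the increment of a bilinear energy | None |
| Bruck [9] | The translation of evaluations into moves of a cut | Three simulations, and an extra node for the thresholds |
| This paper | Identity (3) | None |

For the two parallel cases taken alone, our argument is essentially the classical one. The saving is in the theorem as a whole. The separate serial proof, with its own energy function and the expansion of a quadratic form, is replaced by inequality (5), which involves one node and does not use the symmetry of $W$. Symmetry or antisymmetry is used exactly once, in the first display of the proof of Lemma 1.

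The exponential lower bounds in [9] concern other classes of networks. They are separate results and are not treated here.

## V. APPENDIX: THE RELATION TO THE ENERGY FUNCTION

Identity (3) is the sum, around a cycle, of the increments of the bilinear energy of [5], [6],

$$E(t)=V(t)^\top WV(t-1)-\bigl(V(t)+V(t-1)\bigr)^\top T.$$

Indeed, if $W^\top=\varepsilon W$ and $T=\varepsilon T$, then

$$E(t+1)-E(t)=\bigl(V(t+1)-\varepsilon V(t-1)\bigr)^\top H(t).$$

Along any sequence satisfying (2), the function $E$ therefore increases strictly when $V(t+1)\neq\varepsilon V(t-1)$, and is unchanged otherwise. Since $E$ takes finitely many values, $V(t+1)=\varepsilon V(t-1)$ for all large $t$. In the language of energy functions, our observation is that the parallel energy also serves for serial runs without idle steps, so the quadratic energy is not needed.
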